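\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\def\Re{\mathop\mathrm{Re}\nolimits}
\newcommand{\p}{\partial}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mx}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Spectral Convergence of Clipped Locally Linear Embedding to the Dirichlet Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a manifold with boundary, Locally Linear Embedding (LLE) is described pointwise by a differential operator that becomes hyperbolic in a thin layer. Wu and Wu conjectured that deleting this layer from the LLE matrix recovers the Dirichlet Laplacian. We prove the conjecture in their setting, with $\epsilon$-ball neighborhoods and regularizer $n\epsilon^{d+3}$, on smooth, compact, connected manifolds with boundary of every dimension $d$. For $n$ independent samples from a positive Lipschitz density, any fixed number of eigenvalues and eigenspaces converge at the rate $\epsilon+(n\epsilon^d)^{-1/2}$ in probability, the latter in the uniform norm, once $n\epsilon^d$ exceeds a large multiple of $\log n$. Given $d$, the layer can be selected from the data. When $n\epsilon^d/\log n\to\infty$, we also identify the limits of the singular values and vectors. Finally, for dense uniform samples of a Euclidean domain, we compute the first order error of simple eigenvalues. It places the effective boundary strictly inside the deleted layer, and not where the differential operator changes type.
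\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

We determine the limiting spectrum of the clipped \textit{Locally Linear Embedding} (LLE) matrix on a manifold with boundary. The LLE algorithm of Roweis and Saul \cite{RS} writes each point of a data set as an approximate affine combination of its neighbors, stores the coefficients in a matrix $W$, and takes the bottom eigenvectors of $(I-W)^T(I-W)$ as new coordinates. With a suitable regularization, $I-W$ approximates the Laplacian away from the boundary without any estimate of the sampling density \cite{WW18}. This suggests using it to compute spectra and solve differential equations on a manifold known only through samples. To do so, one has to know which boundary condition the matrix carries, and whether its spectrum converges at all.

Throughout, $(M,g)$ is a smooth, compact, connected $d$-dimensional submanifold of $\mathbb{R}^{d_1}$ with smooth, nonempty boundary, $P$ is a positive Lipschitz probability density on $M$, and $b(x)=\dist_g(x,\p M)$. Given points $x_1,\dots,x_n\in M$ and a radius $\epsilon$, we set $N_i=\{j\neq i:|x_j-x_i|<\epsilon\}$. The $i$th row of $W$ is supported on $N_i$ and minimizes
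\begin{equation}\label{eq:LLE}
\Big|x_i-\sum_{j\in N_i}W_{ij}x_j\Big|^2+n\epsilon^{d+3}\sum_{j\in N_i}W_{ij}^2\qquad\textrm{subject to}\qquad\sum_{j\in N_i}W_{ij}=1.
\end{equation}
This is the regularization of Wu and Wu \cite{WW}. They showed that on a fixed smooth function, $\epsilon^{-2}(I-W)$ acts asymptotically as a second order operator $D_\epsilon$, equal to $-\frac{1}{2(d+2)}\Delta$ where $b\geq\epsilon$. The coefficient of the second normal derivative changes sign on the hypersurface $\Gamma=\{b=t^*\epsilon\}$, where $t^*\in(0,1)$ depends only on $d$. Thus $M$ splits into an elliptic and a hyperbolic region,
\[
M_+=\{b>t^*\epsilon\}\qquad\textrm{and}\qquad M_-=\{b<t^*\epsilon\}.
\]
The \textit{clipped} LLE matrix is obtained by deleting the rows and columns of $W$ that belong to $M_-$. On numerical evidence, Wu and Wu conjectured that it recovers the Dirichlet Laplacian of $M$. Lyons \cite{Ly} analyzed the eigenvalue problem for $D_\epsilon$ on the interval and the disc. He found two Frobenius solutions at $\Gamma$, and associated the clipped matrix with the one that vanishes there.

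These results concern $D_\epsilon$ and do not control the spectrum of the matrix, whose eigenvectors may vary on the scale $\epsilon$. The matrix is not symmetric, so there is no min-max principle. In every dimension it keeps negative entries after clipping, so the usual maximum principle fails. In addition, the variance estimate in \cite{WW} needs $n\epsilon^{d+2}\gg\log n$, which means polynomially many neighbors per point. We prove the conjecture with logarithmically many.

The closest convergence theorems concern graph Laplacians, which are self-adjoint and have nonnegative weights. Peoples and Harlim \cite{PH} proved that a truncated graph Laplacian recovers the Dirichlet eigenvalues of a manifold at the rate $(\log n/n)^{1/(2d+6)}$, with eigenvectors converging in mean square. Calder, Park, and Slep\v{c}ev \cite{CPS} combined boundary detection with graph Laplacians to solve boundary value problems on Euclidean domains. For Poisson clouds of constant intensity in a Euclidean domain, Armstrong and Venkatraman \cite{AV} obtained optimal Dirichlet rates on sparse graphs by homogenization. For LLE and related methods, Ting and Jordan \cite{TJ} proposed boundary conditions on the basis of pointwise expansions.

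\subsection{Spectral properties of the clipped matrix.}\label{sec:results}
We allow some freedom in the set of deleted points. Fix $R\geq1$ and set
\[
\tau_0=\frac{1}{\sqrt{8(d+1)}},\qquad k=n\epsilon^d,\qquad h=\frac{\epsilon^2}{2(d+2)},\qquad t_i=\frac{b(x_i)}{\epsilon}.
\]

\begin{define}\label{def:clip}
A set of retained indices $\I$ is a clipping if $\{i:t_i\geq R\}\subseteq\I\subseteq\{i:t_i\geq\tau_0\}$. The clipped LLE matrix and the associated Laplacian are
\[
A=(W_{ij})_{i,j\in\I}\qquad\textrm{and}\qquad L=h^{-1}(I-A).
\]
\end{define}

We show in Proposition \ref{prop:mass} that $\tau_0<t^*$. Hence the choice of Wu and Wu is a clipping, as are choices that retain part of the hyperbolic region. Remark \ref{rem:data} gives a clipping computed from the data and $d$ alone. Our hypothesis on the points is deterministic.

\begin{define}\label{def:reg}
The data are $\sigma$-regular if $\epsilon\leq\sigma$ and $M$ has a finite partition into Borel sets $U$ of diameter at most $\sigma\epsilon$ satisfying
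\[
\Big|\#\{i:x_i\in U\}-n\int_UP\,dv_g\Big|\leq\sigma n\int_UP\,dv_g.
\]
\end{define}

This covers random samples, as well as grids of spacing $o(\epsilon)$ in a Euclidean domain, as used in \cite{Ly}. The rate of convergence is governed by the anisotropy of a typical neighborhood. We call an index $i$ \textit{deep} if $t_i\geq1+\tau_0/2$ and \textit{shallow} otherwise. Let $z_{ij}$ be the orthogonal projection of $(x_j-x_i)/\epsilon$ to $T_{x_i}M$. For deep $i$, set
\begin{equation}\label{eq:eta}
\eta_i=\Big|\frac1k\sum_{j\in N_i}z_{ij}\Big|+\Big|\frac1k\sum_{j\in N_i}\Big(z_{ij}z_{ij}^T-\frac{I_d}{d+2}\Big)\Big|,
\end{equation}
and for shallow $i$, set $\eta_i=0$. We write
\[
\eta=\Big(\frac1n\sum_{i=1}^n\eta_i^{2d}\Big)^{1/(2d)}\qquad\textrm{and}\qquad\delta=\epsilon+\eta.
\]
For $\sigma$-regular data, $\delta=O(\sigma)$. Let $\lambda_1\leq\lambda_2\leq\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on $M$. Let $\lambda_1(L),\lambda_2(L),\dots$ be the possibly complex eigenvalues of $L$, repeated by algebraic multiplicity and ordered by increasing real part. Our main result is proved in Section \ref{sec:pmain}.

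\begin{theorem}\label{thm:main}
For every $j_0\in\mathbb{N}$, there exist $\sigma_0,C>0$, depending only on $M,P,R,j_0$, such that the following statements hold for all $\sigma_0$-regular data, every clipping $\I$, and every $j\leq j_0$.
\begin{enumerate}
\item The spectral radius of $A$ is less than $1$.
\item $|\lambda_j(L)-\lambda_j|\leq C\delta$.
\item There is a linear isomorphism $\phi\mapsto f^\phi$ from the Dirichlet eigenspace of $\lambda_j$ onto the sum of the generalized eigenspaces of $L$ for $\{\lambda_l(L):\lambda_l=\lambda_j\}$, such that
\[
\max_{i\in\I}\big|f_i^\phi-\phi(x_i)\big|\leq C\delta\|\phi\|_{L^\infty}.
\]
\end{enumerate}
\end{theorem}

In particular, the negative weights produce no spurious eigenvalues at the bottom of the spectrum, and the limit does not depend on $P$. The following consequence, proved in Appendix \ref{sec:random}, settles the conjecture of Wu and Wu.

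\begin{cor}\label{cor:random}
Let $x_1,\dots,x_n$ be independent with density $P$. There exist $\epsilon_0,C_0,C>0$, depending only on $M,P,R,j_0$, with the following property. If $\epsilon\leq\epsilon_0$, $n\epsilon^d\geq C_0\log n$, and $s\geq1$, then with probability at least $1-n^{-2}-s^{-2}$, the conclusions of Theorem \ref{thm:main} hold for all clippings simultaneously, and
\[
\delta\leq Cs\Big(\epsilon+\frac{1}{\sqrt{n\epsilon^d}}\Big).
\]
\end{cor}

The choice $\epsilon=n^{-1/(d+2)}$ gives the rate $n^{-1/(d+2)}$. The order $\log n$ cannot be lowered, since below a small multiple of it a random geometric graph has isolated vertices \cite{Pe} and $W$ is undefined. The next statement, proved in Section \ref{sec:pPDE}, shows that LLE also solves the Dirichlet problem when boundary values are assigned to the deleted points.

\begin{theorem}\label{thm:PDE}
There exist $\sigma_0,C>0$, depending only on $M,P,R$, such that the following holds for all $\sigma_0$-regular data and every clipping $\I$. Given $u\in C^3(M)$ and values $(v_j)_{j\notin\I}$, the equations
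\[
h^{-1}\big((I-W)v\big)_i=-\Delta u(x_i),\qquad i\in\I,
\]
have a unique solution $(v_i)_{i\in\I}$, and
\[
\max_{i\in\I}|v_i-u(x_i)|\leq C\delta\|u\|_{C^3}+C\max_{j\notin\I}|v_j-u(x_j)|.
\]
\end{theorem}

The embedding step of LLE uses singular vectors, whose convergence does not follow from that of eigenvectors for a nonnormal matrix. Let $\mu_1\leq\mu_2\leq\cdots$ be the eigenvalues in $L^2(M,P\,dv_g)$ of the quadratic form
\begin{equation}\label{eq:form}
\int_M|\Delta u|^2P\,dv_g,\qquad u\in H^2(M)\cap H_0^1(M).
\end{equation}
Its eigenfunctions are weak solutions of $\Delta(P\Delta u)=\mu Pu$ with $u=\Delta u=0$ on $\p M$. The following result is proved in Section \ref{sec:psing}.

\begin{theorem}\label{thm:sing}
Consider a sequence of $\sigma$-regular data with $\sigma\to0$, and any clippings with $R$ fixed. For each $j$, the $j$th smallest eigenvalue of $L^TL$ converges to $\mu_j$. If $f$ is a corresponding eigenvector with $\frac1n\sum_{i\in\I}|f_i|^2=1$, then
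\[
\min_u\frac1n\sum_{i\in\I}|f_i-u(x_i)|^2\to0,
\]
where $u$ ranges over the eigenspace of (\ref{eq:form}) for $\mu_j$.
\end{theorem}

When $P$ is constant, $\mu_j=\lambda_j^2$ and the embedding is by Dirichlet eigenfunctions. Otherwise the density, which cancels in Theorem \ref{thm:main}, reappears in the limiting problem. Our last result locates the boundary that the matrix sees, and is proved in Section \ref{sec:pshift}.

\begin{theorem}\label{thm:shift}
For each $d$ and $\tau>\tau_0$, there exists $\ell=\ell(d,\tau)$ with $0<\ell<\tau$ and the following property. Let $M$ be a domain in $\mathbb{R}^d$, so that $d_1=d$, and let $P$ be constant. Consider a sequence of $\sigma$-regular data with $\sigma\to0$ and $\eta=o(\epsilon)$, and suppose that
\begin{equation}\label{eq:depth}
\{i:t_i\geq\tau+o(1)\}\subseteq\I\subseteq\{i:t_i\geq\tau-o(1)\}.
\end{equation}
If $\lambda_j$ is simple, with $L^2$-normalized eigenfunction $\phi$, then
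\[
\lambda_j(L)=\lambda_j+\ell\epsilon\int_{\p M}|\p_\nu\phi|^2+o(\epsilon).
\]
\end{theorem}

For independent uniform samples, the hypotheses on the data hold in probability when $\epsilon\to0$ and $n\epsilon^{d+2}\to\infty$. Since $\ell>0$, the term $\epsilon$ in Theorem \ref{thm:main} cannot be improved. By Hadamard's formula, the expansion is that of the Dirichlet eigenvalue of $\{b>\ell\epsilon\}$. For $\tau=t^*$, the effective boundary therefore lies strictly between $\p M$ and $\Gamma$. Remark \ref{rem:Lyons} compares this with the prediction of $D_\epsilon$. We make no claims about the unclipped matrix or the nearest neighbor scheme.

\subsection{Outline.}
In Section \ref{sec:weights}, we compute the LLE weights and show that their drift is small even for sparse data. In Section \ref{sec:half}, we prove the inequality on which the paper rests: in every dimension, clipping removes from each row at least twice its negative mass. Section \ref{sec:manifold} uses this to dominate $A$ by a substochastic matrix, and then builds an approximate resolvent that converges in operator norm. Theorems \ref{thm:main}, \ref{thm:PDE}, and \ref{thm:sing} follow in Section \ref{sec:spectral}, and Theorem \ref{thm:shift} in Section \ref{sec:pshift}. Appendix \ref{sec:random} treats random samples.

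Several of our tools have classical models. Positivity in the interior was combined with diagonal dominance at the boundary for finite difference schemes by Bramble and Hubbard \cite{BH}. The approximate resolvent follows the perturbation method for nondivergence equations associated with Cordes \cite{Co}, and yields a bound like that of Kuo and Trudinger \cite{KT} for monotone schemes. The constant $\ell$ is a signed analogue of the overshoot correction for random walks \cite{Si}.

\section{Construction and Local Properties of the LLE Weights}\label{sec:weights}

In this section, we compare each row of $W$ with an explicit kernel on a half-space. From now on the data are $\sigma$-regular with $\sigma$ sufficiently small. Constants depend on $M,P,R$ and on any indicated parameters. Definition \ref{def:reg} implies that for $s\geq\epsilon$, a ball of radius $s$ contains $O(ns^d)$ data points and the set $\{b<s\}$ contains $O(ns)$. Because some cell contains a data point, we also have $1/k=O(\sigma)$.

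\subsection{Local sums.}
Fix a collar of $\p M$ on a neighborhood of whose closure $b$ is smooth. For $x\in M$, identify $T_xM$ isometrically with $\mathbb{R}^d$, taking $\nabla b(x)$ as the last basis vector when $x$ is in the collar. Let $t=b(x)/\epsilon$, and let $z(y)$ be the tangential part of $(y-x)/\epsilon$. For $y,y'\in M$ within distance $O(\epsilon)$ of $x$, Taylor's theorem shows that the normal part of $(y-x)/\epsilon$ is $O(\epsilon)$ and that
\begin{equation}\label{eq:geom}
\frac{|y-y'|}{\epsilon}=|z(y)-z(y')|+O(\epsilon),\qquad P\,dv_g=\epsilon^dP(x)(1+O(\epsilon))\,dz,\qquad\frac{b(y)}{\epsilon}=t+z_d(y)+O(\epsilon).
\end{equation}
The first relation also holds for the geodesic distance, and the last is asserted only in the collar.

\begin{lemma}\label{lem:count}
Let $F$ be a bounded function supported in $\{|z|\leq K\}$ that is Lipschitz on each component of the complement of finitely many spheres and hyperplanes. Then
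\[
\frac1k\sum_{|x_j-x|<2K\epsilon}F(z(x_j))=P(x)\int_{z_d>-t}F(z)\,dz+O(\sigma).
\]
The constant depends on $F$ only through $K$, the number of surfaces, and the supremum and Lipschitz constants. Only $O(\sigma k)$ of the points $z(x_j)$ in the sum lie within distance $O(\epsilon)$ of these surfaces.
\end{lemma}

By the last statement and (\ref{eq:geom}), we may describe the surfaces using either $z$ or the ambient distance and $b$.

\begin{proof}[Proof of Lemma \ref{lem:count}]
In the coordinate $z$, the cells of Definition \ref{def:reg} have diameter at most $\sigma$. Those within $O(\epsilon)$ of one of the surfaces, or of $\{z_d=-t\}$, have total volume $O(\sigma)$, and so contain $O(\sigma k)$ points. On each remaining cell, $F$ varies by $O(\sigma)$, and the number of points is $kP(x)(1+O(\sigma))$ times the volume. Summing over cells gives the claim.
\end{proof}

\subsection{Presentation of the weights.}
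The slice $\{z_d=s\}$ of the unit ball has volume $c_d\rho(s)$, where $c_d$ is the volume of the unit ball of $\mathbb{R}^{d-1}$, with $c_1=1$, and
\[
\rho(s)=(1-s^2)^{(d-1)/2}\quad\textrm{for }|s|<1,\qquad\rho(s)=0\quad\textrm{otherwise}.
\]
For $t\geq0$, we define
\begin{equation}\label{eq:kernel}
m_a(t)=\int_{-t}^\infty s^a\rho(s)\,ds,\qquad\beta=\frac{m_1}{m_2},\qquad Z=m_0-\beta m_1,\qquad w_t(s)=\frac{1-\beta(t)s}{Z(t)}.
\end{equation}
These functions are continuous in $t$ and constant for $t\geq1$, where $\beta=0$. We have $\beta\geq0$, and $Z>0$ by the Cauchy--Schwarz inequality. The signed measure $w_t\rho\,ds$ on $(-t,\infty)$ has mass one and mean zero. Its second moment is a positive multiple of $m_2^2-m_1m_3$, and the depth $t^*$ of \cite{WW} is the zero of this expression.

\begin{prop}\label{prop:weights}
For every $i$ and $j\in N_i$,
\begin{equation}\label{eq:Wij}
W_{ij}=\frac{w_{t_i}\big((z_{ij})_d\big)+O(\sigma)}{c_dkP(x_i)},\qquad\textrm{and}\qquad\sum_jW_{ij}z_{ij}=O(\epsilon).
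\end{equation}
If $i$ is deep, then $W_{ij}>0$ for $j\in N_i$, $\eta_i=O(\sigma)$, and
\begin{equation}\label{eq:moments}
\sum_jW_{ij}z_{ij}=O\big(\epsilon(\epsilon+\eta_i)\big),\qquad\sum_jW_{ij}z_{ij}z_{ij}^T=\frac{I_d}{d+2}+O(\epsilon+\eta_i).
\end{equation}
\end{prop}

That LLE cancels the drift was observed in \cite{THJ,WW18}. What matters here is that the sampling error in the first moment also gains a factor of $\epsilon$.

\begin{proof}[Proof of Proposition \ref{prop:weights}]
Set $\xi_j=(x_j-x_i)/\epsilon$ and, with sums over $N_i$,
\[
\bar\xi=\frac1k\sum\xi_j,\qquad\Sigma=\frac1k\sum\xi_j\xi_j^T,\qquad T=(\Sigma+\epsilon I)^{-1}\bar\xi,\qquad Z_i=\frac{|N_i|}{k}-T\cdot\bar\xi.
\]
Then $Z_i=\frac1k\sum(1-T\cdot\xi_j)^2+\epsilon|T|^2>0$. The solution of (\ref{eq:LLE}) satisfies
\begin{equation}\label{eq:exact}
W_{ij}=\frac{1-T\cdot\xi_j}{kZ_i}\qquad\textrm{and}\qquad\sum_jW_{ij}\xi_j=\frac{\epsilon T}{Z_i}.
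\end{equation}
Indeed, the first formula implies the second, and together they show that $\xi_j\cdot\sum_lW_{il}\xi_l+k\epsilon W_{ij}$ is independent of $j$. This is the Lagrange condition for (\ref{eq:LLE}).

Use the subscripts $1$ and $2$ for tangential and normal components. Both $\bar\xi_2$ and $\Sigma_{12}$ are $O(\epsilon)$, while $\Sigma_{11}$ is uniformly positive definite by Lemma \ref{lem:count}. The two components of $(\Sigma+\epsilon I)T=\bar\xi$ therefore give $|T_2|\leq C(1+|T_1|)$ and $|T_1|\leq C+C\epsilon|T_2|$. It follows that
\[
T=O(1),\qquad T_1=\Sigma_{11}^{-1}\bar\xi_1+O(\epsilon),\qquad T\cdot\xi_j=T_1\cdot z_{ij}+O(\epsilon).
\]
By Lemma \ref{lem:count} and symmetry in the first $d-1$ coordinates,
\begin{equation}\label{eq:Zi}
T_1=\beta(t_i)e_d+O(\sigma),\qquad\frac{|N_i|}{k}=c_dP(x_i)m_0(t_i)+O(\sigma),\qquad Z_i=c_dP(x_i)Z(t_i)+O(\sigma).
\end{equation}
This proves (\ref{eq:Wij}). If $i$ is deep, then $\beta(t_i)=0$, so the weights are positive, and $\eta_i=O(\sigma)$ by Lemma \ref{lem:count}. Moreover, $|\bar\xi_1|\leq\eta_i$, so $T_1$ and each $T\cdot\xi_j$ are $O(\epsilon+\eta_i)$. Substituting this into (\ref{eq:exact}) and using (\ref{eq:eta}) gives (\ref{eq:moments}).
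\end{proof}

For a tensor field $v$, let $(\Mx v)_i$ be the supremum of $|v|$ over $M\cap B(x_i,2\epsilon)$. We identify a function with its vector of values when applying a matrix to it. The Christoffel symbols of the coordinates $\epsilon z$ vanish at $x_i$. Taylor's theorem and (\ref{eq:moments}) thus show that for deep $i$ and $u\in C^3(M)$,
\begin{equation}\label{eq:consistent}
\Big|h^{-1}\big((I-W)u\big)_i+\Delta u(x_i)\Big|\leq C(\epsilon+\eta_i)\big(\Mx\nabla u+\Mx\nabla^2u\big)_i+C\epsilon\big(\Mx\nabla^3u\big)_i.
\end{equation}

\begin{rem}\label{rem:data}
The quantity $B_i=1-kZ_i/|N_i|$ is the boundary indicator of \cite{KW}, and is computed from the data. By (\ref{eq:Zi}), $B_i=B(t_i)+O(\sigma)$, where $B=m_1^2/(m_0m_2)$ is strictly decreasing on $[0,1]$ and vanishes afterwards. Hence $\I=\{i:B_i<B(t^*)\}$ satisfies (\ref{eq:depth}) with $\tau=t^*$ as $\sigma\to0$. By Proposition \ref{prop:mass} below, it is a clipping for small $\sigma$.
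\end{rem}

\section{Clipped LLE on the Half-Space}\label{sec:half}

In this section, we study the kernel (\ref{eq:kernel}). We first compare its negative mass with the mass removed by clipping, and then construct the boundary layer profile that defines $\ell$.

\subsection{The negative mass.}
For $0\leq t<1$, the odd moments are integrals over $(t,1)$, and
\begin{equation}\label{eq:odd}
m_1(t)=\frac{(1-t^2)\rho(t)}{d+1},\qquad m_3(t)=\frac{2+(d+1)t^2}{d+3}\,m_1(t).
\end{equation}
The ratio $\kappa=m_2^2/(m_1m_3)$ increases strictly to infinity on $[0,1)$, and $t^*$ is defined by $\kappa(t^*)=1$. Since $\beta(t^*)^2=m_1(t^*)/m_3(t^*)>1$, the kernel still changes sign at the edge of the elliptic region. We measure its negative part by
\[
\mathcal{N}(t)=\int_{-t}^\infty(\beta(t)s-1)_+\,\rho(s)\,ds.
\]

\begin{prop}\label{prop:mass}
In every dimension, $\tau_0<t^*<1$, and
\begin{equation}\label{eq:mass}
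2\mathcal{N}(t)\leq\tau_0(1-t^2)\rho(t)\qquad\textrm{for }0\leq t<1.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:mass}]
Let $\kappa_d=\kappa(0)=\frac12(d+1)^2(d+3)m_2(0)^2$. Replacing $d$ by $d+2$ multiplies the beta integral $m_2(0)$ by $\frac{d+1}{d+4}$. Hence
\[
\kappa_1=\frac89,\qquad\kappa_2=\frac{45\pi^2}{512}\in(0.86,0.87),\qquad\kappa_{d+2}=(1-x)\kappa_d\quad\textrm{with}\quad x=\frac{1}{(d+4)^2}.
\]
Set $q_d=2\kappa_d^3\frac{d+1}{d+3}$. Then $q_1=(8/9)^3<0.71$ and $q_2>0.76$. Because $x\leq\frac1{25}$,
\[
\frac{q_{d+2}}{q_d}=(1-x)^3\frac{(d+3)^2}{(d+3)^2-4}\geq(1-3x)(1+4x)>1.
\]
We conclude that for all $d$,
\begin{equation}\label{eq:kq}
\kappa_d\leq\frac89\qquad\textrm{and}\qquad q_d\geq\Big(\frac89\Big)^3.
\end{equation}

Using $\rho\leq1$, $(d+1)\tau_0^2=\frac18$, and $d+3\leq2(d+1)$, we find
\[
m_1(\tau_0)\geq m_1(0)-\frac{\tau_0^2}{2}=\frac{15}{16}m_1(0),\qquad m_3(\tau_0)\geq m_3(0)-\frac{\tau_0^4}{4}\geq\frac{255}{256}m_3(0),
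\]
and
\[
\frac{m_2(\tau_0)}{\sqrt{m_1(0)m_3(0)}}\leq\sqrt{\kappa_d}+\frac{\tau_0^3}{3}(d+1)^{3/2}\leq\frac{65}{64}\sqrt{\frac89}.
\]
Therefore $\kappa(\tau_0)\leq\frac89\big(\frac{65}{64}\big)^2\frac{16}{15}\cdot\frac{256}{255}<0.99$, which shows that $\tau_0<t^*<1$.

We turn to (\ref{eq:mass}). Since $tm_1(t)\leq\int_t^1s^2\rho\,ds\leq m_2(t)$, the integrand of $\mathcal{N}(t)$ is supported in $\{s\geq t\}$. The inequality $(y-1)_+\leq\frac4{27}y^3$, valid for $y\geq0$, then gives $\mathcal{N}\leq\frac4{27}\beta^3m_3$. Now $\beta^2=m_1/(\kappa m_3)$, so (\ref{eq:odd}) and $\kappa\geq\kappa_d$ yield
\[
\beta^3m_3=\kappa^{-3/2}m_1\sqrt{\frac{m_1}{m_3}}\leq\kappa_d^{-3/2}\,\frac{(1-t^2)\rho(t)}{d+1}\sqrt{\frac{d+3}{2}}=\frac{(1-t^2)\rho(t)}{\sqrt{(d+1)q_d}}.
\]
The estimate follows from (\ref{eq:kq}) and the identity $\frac8{27}\big(\frac98\big)^{3/2}=8^{-1/2}$.
\end{proof}

Suppose that we clip at a depth $\tau\geq\tau_0$. For $t\geq\tau$, the absolute mass that remains is
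\begin{equation}\label{eq:abs}
\int_{\tau-t}^\infty|w_t|\rho\,ds=1-\frac{\mathcal{K}(t)-2\mathcal{N}(t)}{Z(t)},\qquad\textrm{where}\quad\mathcal{K}(t)=\int_{-t}^{\tau-t}(1-\beta(t)s)\rho(s)\,ds.
\end{equation}
The integrand of $\mathcal{K}(t)$ is at least $\rho(t)$, because $-t\leq s\leq0$. For $\tau\leq t<1$, this gives $\mathcal{K}(t)\geq\tau\rho(t)>2\mathcal{N}(t)$ by (\ref{eq:mass}). For $t\geq1$ we have $\mathcal{N}(t)=0$, and $\mathcal{K}(t)>0$ as long as $t<\tau+1$. Thus
\begin{equation}\label{eq:dominate}
\int_{\tau-t}^\infty|w_t|\rho\,ds<1\qquad\textrm{for }\tau\leq t<\tau+1,
\end{equation}
while the integral equals one for $t\geq\tau+1$.

\subsection{The boundary layer profile.}
For a bounded function $v$ on $[0,\infty)$, set
\[
\overline{W}v(t)=\int_{-t}^\infty v(t+s)w_t(s)\rho(s)\,ds.
\]
This is a continuous function of $t$. The following profile is needed only for Theorem \ref{thm:shift}.

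\begin{prop}\label{prop:profile}
Let $\tau\geq\tau_0$. There exist a bounded function $\omega$ on $[0,\infty)$ and constants $\ell\in(0,\tau)$ and $\alpha\in(0,1]$ such that
\[
\omega(t)=t\ \textrm{ for }t<\tau,\qquad\omega(t)=\overline{W}\omega(t)\ \textrm{ for }t\geq\tau,\qquad|\omega(t)-\ell|\leq Ce^{-2\alpha t}.
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:profile}]
Let $\overline{A}$ be the integral operator on $[\tau,\infty)$ obtained by restricting the kernel of $\overline{W}$, and let $|\overline{A}|$ have the absolute value of that kernel. For $t\geq\tau$, set
\[
F(t)=\int_{-t}^{\tau-t}\Big(t+s-\frac\tau2\Big)w_t(s)\rho(s)\,ds.
\]
Then
\[
\frac\tau2\mathcal{K}(t)\pm Z(t)F(t)=\int_{-t}^{\tau-t}\Big(\frac\tau2\pm\Big(t+s-\frac\tau2\Big)\Big)(1-\beta s)\rho(s)\,ds.
\]
For $t<1$, the right side is at least $\tau^2\rho(t)/2$, which exceeds $\tau\mathcal{N}(t)$ by (\ref{eq:mass}). For $1\leq t<\tau+1$, it is positive and $\mathcal{N}(t)=0$. By (\ref{eq:abs}), we obtain $|F|\leq\frac\tau2(1-|\overline{A}|1)$, with strict inequality on $[\tau,\tau+1)$. A telescoping sum now shows that $\sum_{m\geq0}|\overline{A}|^m|F|\leq\tau/2$, again strictly on $[\tau,\tau+1)$.

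Define $\omega=\frac\tau2+\sum_{m\geq0}\overline{A}^mF$ on $[\tau,\infty)$ and $\omega(t)=t$ on $[0,\tau)$. Then $0\leq\omega\leq\tau$, and on $[\tau,\infty)$ we have $\omega=\overline{W}\omega$, so $\omega$ is continuous there. For $t\geq\tau+1$, the value $\omega(t)$ is an average over $(t-1,t+1)$ with a positive weight. The strict inequalities $0<\omega<\tau$ therefore propagate from $[\tau,\tau+1)$ to $[\tau,\infty)$.

Let $K\geq\tau+1$. The symmetric random walk with step density proportional to $\rho$, started to the right of $K+1$, enters $[K,K+1]$ almost surely. By optional stopping, the values of $\omega$ on $[K,\infty)$ lie between its extreme values on $[K,K+1]$. The step distributions from two points of $[K+1,K+2]$ share a mass of at least some $c>0$. Consequently,
\[
\operatorname{osc}_{[K+1,\infty)}\omega=\operatorname{osc}_{[K+1,K+2]}\omega\leq(1-c)\operatorname{osc}_{[K,\infty)}\omega.
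\]
Thus $\omega$ converges exponentially to a limit $\ell$. This limit lies between the extreme values of $\omega$ on $[\tau+1,\tau+2]$, and hence in $(0,\tau)$.
\end{proof}

\section{Clipped LLE on a Compact Manifold}\label{sec:manifold}

In this section, we compare the resolvent of $L$ with that of the Dirichlet Laplacian. For $f\in\mathbb{C}^{\I}$, we use the maximum norm $\|f\|_\infty$ along with
\[
\|f\|_q=\Big(\frac1n\sum_{i\in\I}|f_i|^q\Big)^{1/q}\qquad\textrm{and}\qquad\|f\|_*=\|f\|_{2d}+\epsilon\|f\|_\infty.
\]
We write $Sv=(v(x_i))_{i\in\I}$ for the restriction of a function, and $|A|$ for the matrix with entries $|A_{ij}|$. By (\ref{eq:Wij}), these entries are $O(1/k)$, and each row or column has $O(k)$ nonzero ones.

\subsection{Barriers.}
The integral in (\ref{eq:dominate}) is continuous in $t$. Applying it with $\tau=\tau_0$ on the compact interval $[\tau_0,1+\tau_0/2]$, and using (\ref{eq:Wij}) and Lemma \ref{lem:count}, we find $\gamma>0$ such that
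\begin{equation}\label{eq:shallow}
\sum_{j\in\I}|A_{ij}|\leq1-\gamma\qquad\textrm{for shallow }i\in\I.
\end{equation}
Deep rows of $W$ are nonnegative, so for every function $v\geq0$,
\begin{equation}\label{eq:deep}
\big((I-|A|)v\big)_i\geq\big((I-W)v\big)_i\qquad\textrm{for deep }i\in\I.
\end{equation}
These two facts take the place of the maximum principle.

\begin{prop}\label{prop:barrier}
Let $\alpha\in(0,1]$, and let $\sigma$ be small depending on $\alpha$. The series $H=h\sum_{m\geq0}|A|^m$ converges, and
\begin{equation}\label{eq:H}
\|H1\|_\infty\leq C,\qquad\big\|He^{-\alpha b/\epsilon}\big\|_\infty\leq C_\alpha\epsilon^2.
\end{equation}
If $f$ is supported in $\{i:t_i\leq K\}$, then
\begin{equation}\label{eq:layer}
\|Hf\|_\infty\leq C_K\epsilon^2\|f\|_\infty\qquad\textrm{and}\qquad\|Hf\|_2\leq C_K\epsilon^{3/4}\|f\|_2.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:barrier}]
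If $\Phi\geq0$ and $(I-|A|)\Phi\geq F\geq0$, then telescoping gives $\sum_m|A|^mF\leq\Phi$. We construct two such functions.

Let $\psi\geq0$ solve $-\Delta\psi=1$ with $\psi=0$ on $\p M$, and let $\chi=1-e^{-\alpha b/\epsilon}$. At deep indices, (\ref{eq:consistent}) gives $(I-W)\psi\geq h/2$. At deep indices in the collar, Lemma \ref{lem:count}, (\ref{eq:Wij}), and the strict form of Jensen's inequality give
\[
\big((I-W)\chi\big)_i=e^{-\alpha t_i}\Big(\frac{\int e^{-\alpha s}\rho\,ds}{\int\rho\,ds}-1+O(\sigma)\Big)\geq c_\alpha e^{-\alpha t_i}.
\]
Outside the collar, both $(I-W)\chi$ and $e^{-\alpha b/\epsilon}$ are $o(h)$. At shallow indices, $(I-|A|)(\psi+\chi)$ is bounded. By (\ref{eq:shallow}) and (\ref{eq:deep}), adding a large constant to $\psi+\chi$ produces a bounded, positive function $\Phi$ with
\[
(I-|A|)\Phi\geq c_\alpha\big(h+e^{-\alpha b/\epsilon}\big).
\]
This proves the convergence of the series, (\ref{eq:H}), and the first bound in (\ref{eq:layer}).

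Next take $\alpha=1$, fix $y\in M$ and a large constant $K_1$, and set
\[
r(x)=\big(|x-y|^2+K_1^2\epsilon^2\big)^{1/2},\qquad V(x)=\int_{r(x)}^{r_0}s^{3/2-d}\,ds,\qquad r_0=2\operatorname{diam}M+2.
\]
For $K_1\epsilon\leq1$, we have $V\geq cr^{5/2-d}$ and $|\nabla^aV|\leq Cr^{5/2-d-a}$ for $a=1,2,3$, with constants independent of $K_1$ and $y$. Since $|\nabla r|\leq1$ and $\Delta r^2=2d+O(r)$,
\[
-\Delta V=r^{1/2-d}\Big(d-\big(d-\tfrac12\big)|\nabla r|^2+O(r)\Big)\geq r^{1/2-d}\big(\tfrac12-Cr\big).
\]
The error in (\ref{eq:consistent}) for $V$ is $O(\sigma+K_1^{-1})r^{1/2-d}$. For $K_1$ large and $\sigma$ small, it follows that $(I-|A|)V\geq h(\frac18r^{1/2-d}-C)$ at deep indices. For shallow $i$ and $j\in N_i$, we have $V(x_j)\leq(1+C/K_1)V(x_i)$. Then (\ref{eq:shallow}) gives $(I-|A|)V\geq\gamma V/2\geq chr^{1/2-d}$ at $i$. We fix $K_1$ and conclude that $(I-|A|)(V+C\Phi)\geq chr^{1/2-d}$ on $\I$, so
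\[
H\mathbf{1}_{B(y,\epsilon)}\leq C\epsilon^{d-1/2}(V+C\Phi).
\]
At most $Cns^d$ data points have $r\leq s$, which implies $\|V\|_1\leq C$. The $j$th column of $|A|$ is bounded by $Ck^{-1}\mathbf{1}_{B(x_j,\epsilon)}$, so each column of $H|A|$ has $\|\cdot\|_1$ norm at most $C\epsilon^{-1/2}/n$. Since $H=hI+H|A|$, we obtain $\|H\|_{1\to1}\leq C\epsilon^{-1/2}$. Interpolation with the first bound in (\ref{eq:layer}) gives the second.
\end{proof}

\subsection{Smoothing.}
A general vector is not the restriction of a function to which (\ref{eq:consistent}) usefully applies. The next lemma shows that, away from the boundary, a bounded number of applications of $A$ brings it close to one.

\begin{lemma}\label{lem:smooth}
For every $\theta\in(0,1)$ there exists $J\in\mathbb{N}$ such that, for $\sigma$ small depending on $\theta$, there is a linear map $E:\mathbb{C}^{\I}\to C^{d+2}(M)$ with the following properties.
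\begin{enumerate}
\item For $q\in\{2,2d\}$ and $1\leq a\leq d+1$, and with $C$ independent of $\theta$,
\[
\|Ef\|_{L^q}\leq C\|f\|_q\qquad\textrm{and}\qquad\epsilon^a\|Ef\|_{W^{a,q}}\leq\theta\|f\|_q.
\]
\item If $t_i\geq R+3J$, then
\[
\big|(A^Jf)_i-Ef(x_i)\big|\leq\frac{C_J\sigma}{k}\sum_{|x_j-x_i|\leq J\epsilon}|f_j|.
\]
\item If $\|v\|_{C^{0,1}}\leq1$, then
\[
\|ESv-v\|_{L^{2d}}\leq C_J\sigma^{1/(2d)},\qquad\Big|\int_M(Ef)\,vP\,dv_g-\frac1n\sum_{i\in\I}f_iv(x_i)\Big|\leq C_J\sigma^{1/2}\|f\|_2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Let $\varphi_1$ be the uniform probability density on the unit ball of $\mathbb{R}^d$, and let $\varphi_m$ be its $m$-fold convolution. These functions are radial, and we also regard them as functions of the radius. They are Lipschitz for $m\geq2$. Since $\widehat{\varphi_1}(\xi)=O(|\xi|^{-1})$, they belong to $C^{d+2}$ for $m\geq J_0=2d+3$. Let $\gamma_m$ be the centered Gaussian density with the covariance of $\varphi_m$. The local limit theorem for bounded densities \cite[Sec.~19]{BR} and Scheff\'e's lemma give $\|\varphi_m-\gamma_m\|_{L^1}\to0$. Hence for $1\leq a\leq d+1$,
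\begin{equation}\label{eq:flat}
\nabla^a\varphi_{m+J_0}=\nabla^a\varphi_{J_0}*(\varphi_m-\gamma_m)+\varphi_{J_0}*\nabla^a\gamma_m\longrightarrow0\quad\textrm{in }L^1\quad\textrm{as }m\to\infty.
\end{equation}
For $J\geq J_0$, define
\[
Ef(x)=\sum_{j\in\I,\ t_j>J}\frac{f_j}{kP(x_j)}\,\varphi_J\Big(\frac{\dist_g(x,x_j)}{\epsilon}\Big).
\]
Each summand is a dilate of $\varphi_J$ in normal coordinates at $x_j$. The kernel of $\epsilon^a\nabla^aE$ is therefore bounded by $Ck^{-1}(|\nabla^a\varphi_J|+C_J\epsilon)$ on its support. By Lemma \ref{lem:count} and (\ref{eq:geom}), its sum over $j$, and $n$ times its integral over $x$, are at most $C\|\nabla^a\varphi_J\|_{L^1}+C_J\sigma$. Schur's test and (\ref{eq:flat}) prove (1) if we choose first $J$ and then $\sigma$.

For (2), we claim that when $t_i\geq R+2m$,
\begin{equation}\label{eq:power}
(A^m)_{ij}=\frac{\varphi_m(|x_i-x_j|/\epsilon)+O_m(\sigma)}{kP(x_j)},
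\end{equation}
except when $m=1$ and $j=i$. For $m=1$ this is (\ref{eq:Wij}), because $i$ is deep and $N_i\subseteq\I$. To pass from $m$ to $m+1$, write $(A^{m+1})_{ij}=\sum_lA_{il}(A^m)_{lj}$ and note that $t_l\geq t_i-2$ for $l\in N_i$. Lemma \ref{lem:count} converts the sum into the convolution $\varphi_1*\varphi_m$. The terms $l=i,j$ change the numerator of (\ref{eq:power}) by $O(1/k)=O(\sigma)$. This proves the claim. Both $(A^J)_{ij}$ and the $j$th summand of $Ef(x_i)$ vanish if $|x_i-x_j|>J\epsilon$. Every other $j$ has $t_j>J$ when $t_i\geq R+3J$. Thus (2) follows from (\ref{eq:power}) and (\ref{eq:geom}).

Lemma \ref{lem:count} gives $ESv-v=O_J(\sigma)$ where $b\geq(R+3J)\epsilon$. The remaining set has volume $O_J(\epsilon)$, and $ESv-v$ is bounded there. Similarly, the integral against $vP$ of the $j$th summand of $Ef$ is $n^{-1}f_j(v(x_j)+O_J(\epsilon))$, and only $O_J(n\epsilon)$ indices are omitted from the sum. The Cauchy--Schwarz inequality completes the proof of (3).
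\end{proof}

\subsection{Convergence of the resolvent.}
For $\Re\zeta\geq0$, let $\G_\zeta=(\zeta-\Delta)^{-1}$ be the Dirichlet resolvent. We use the classical $L^q$ estimates \cite{Ag}, \cite[Ch.~9]{GT}: for $1<q<\infty$, $a\geq0$, and $u=\G_\zeta F$,
\begin{equation}\label{eq:elliptic}
(1+|\zeta|)^{1/2}\|u\|_{W^{1,q}}+\|u\|_{W^{2,q}}\leq C\|F\|_{L^q},\qquad\|u\|_{W^{a+2,q}}\leq C_a\|F-\zeta u\|_{W^{a,q}},
\end{equation}
uniformly in $\zeta$. Since $|1+h\zeta|\geq1$, the discrete resolvent
\begin{equation}\label{eq:series}
G_\zeta=(L+\zeta)^{-1}=h\sum_{m\geq0}(1+h\zeta)^{-m-1}A^m
\end{equation}
exists and is dominated entrywise by $H$. We abbreviate $G=G_0$ and $\G=\G_0$.

\begin{prop}\label{prop:resolvent}
Let $\theta$ be small, let $E$ be as in Lemma \ref{lem:smooth}, and let $\sigma$ be small depending on $\theta$. If $\Re\zeta\geq0$ and $|\zeta|\leq\epsilon^{-3/2}$, then
\[
\|G_\zeta-S\G_\zeta E\|_{*\to\infty}+\|G_\zeta-S\G_\zeta E\|_{2\to2}\leq C\theta,
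\]
with $C$ independent of $\theta$. Moreover,
\begin{equation}\label{eq:stable}
\|G_\zeta\|_{*\to\infty}\leq C\theta+C(1+|\zeta|)^{-1/2}.
\end{equation}
\end{prop}

Convergence in operator norm is what rules out spurious eigenvalues. Large values of $\zeta$ are included in order to exclude eigenvalues with large imaginary part.

\begin{proof}[Proof of Proposition \ref{prop:resolvent}]
We treat both norms together, letting $(X,Y,q)$ stand for $(*,\infty,2d)$ or $(2,2,2)$. Normalize $\|f\|_X=1$ and set $u=\G_\zeta Ef$. Constants without a subscript are independent of $\theta$ and $J$.

\textbf{Step 1. Bounds for $u$.} Lemma \ref{lem:smooth} and (\ref{eq:elliptic}) give
\begin{equation}\label{eq:ubound}
\|u\|_{W^{2,q}}\leq C\qquad\textrm{and}\qquad\epsilon^a\|u\|_{W^{a+2,q}}\leq C\theta\quad\textrm{for }1\leq a\leq d+1.
\end{equation}
Indeed, the additional term $\epsilon^a|\zeta|\|u\|_{W^{a,q}}$ is $O(\epsilon|\zeta|^{1/2})=O(\epsilon^{1/4})$ for $a=1$, and by induction it is $O(\epsilon^2|\zeta|)=O(\epsilon^{1/2})$ for $a\geq2$. The rescaled Sobolev inequality states that
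\begin{equation}\label{eq:Sobolev}
(\Mx v)_i^q\leq C\epsilon^{-d}\sum_{a=0}^d\epsilon^{aq}\int_{M\cap B(x_i,3\epsilon)}|\nabla^av|^q\,dv_g.
\end{equation}
Each point of $M$ lies in $O(k)$ of these balls. Combining this with (\ref{eq:ubound}), we obtain
\begin{equation}\label{eq:Mu}
\|\Mx u\|_q+\|\Mx\nabla u\|_q+\|\Mx\nabla^2u\|_q\leq C,\qquad\epsilon\|\Mx\nabla^3u\|_q\leq C\theta.
\end{equation}
The same bounds hold in the maximum norm after multiplying the right sides by $\epsilon^{-d/q}$. When $q=2d$, Sobolev embedding also gives
\begin{equation}\label{eq:C1}
\|u\|_{C^1}\leq C\qquad\textrm{and}\qquad\|u\|_{L^\infty}\leq C(1+|\zeta|)^{-1/2}.
\end{equation}
In both cases $\|Su\|_Y\leq C$. We now decompose
\[
A^Jf-(L+\zeta)Su=f^{\rm in}+f^{\p},
\]
where $f^{\rm in}$ is supported on $\{t_i\geq R+3J\}$ and $f^{\p}$ on the remaining indices.

\textbf{Step 2. The interior error.} If $t_i\geq R+3J$, then $i$ is deep and $N_i\subseteq\I$. Because $(\zeta-\Delta)u=Ef$,
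\[
f_i^{\rm in}=\big[(A^Jf)_i-Ef(x_i)\big]-\big[h^{-1}((I-W)u)_i+\Delta u(x_i)\big].
\]
We estimate the first bracket by Lemma \ref{lem:smooth}, and the second by (\ref{eq:consistent}), (\ref{eq:Mu}), and $\epsilon+\eta_i=O(\sigma)$. This gives $\|f^{\rm in}\|_q\leq C_J\sigma+C\theta$ and $\|f^{\rm in}\|_\infty\leq C_J\epsilon^{-d/q}$. For small $\sigma$, it follows in both cases that $\|f^{\rm in}\|_X\leq C\theta$.

\textbf{Step 3. The boundary error.} On its support, $|f^{\p}|\leq|A|^J|f|+C\epsilon^{-2}\Mx u$. If $X=*$, then $\Mx u\leq C_J\epsilon$ there, by (\ref{eq:C1}) and the boundary condition. Since $\|f\|_\infty\leq\epsilon^{-1}$, we find $\|f^{\p}\|_\infty\leq C_J\epsilon^{-1}$.

If $X=2$, we use the trace theorem on the level sets of $b$, followed by integration along normal geodesics from $\p M$. For small $s$, these give
\[
\|\nabla u\|_{L^2(\{b<s\})}\leq Cs^{1/2}\qquad\textrm{and}\qquad\|u\|_{L^2(\{b<s\})}\leq Cs^{3/2}.
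\]
We sum (\ref{eq:Sobolev}) with $v=u$ over $\{t_i<R+3J\}$, using these bounds with $s=C_J\epsilon$ for $a\leq1$, and (\ref{eq:ubound}) for $a\geq2$. The restriction of $\Mx u$ to these indices then has $\|\cdot\|_2$ norm at most $C_J\epsilon^{3/2}$. As $\||A|\|_{2\to2}\leq C$ by Schur's test, $\|f^{\p}\|_2\leq C_J\epsilon^{-1/2}$. In both cases, (\ref{eq:layer}) yields $\|G_\zeta f^{\p}\|_Y\leq C_J\epsilon^{1/4}$.

\textbf{Step 4. Conclusion.} By (\ref{eq:series}),
\[
G_\zeta f=h\sum_{m<J}(1+h\zeta)^{-m-1}A^mf+(1+h\zeta)^{-J}\big(Su+G_\zeta f^{\rm in}+G_\zeta f^{\p}\big).
\]
The first sum has $Y$ norm $O_J(\epsilon)$, and $(1+h\zeta)^{-J}=1+O_J(\epsilon^{1/2})$. Hence
\[
\|G_\zeta-S\G_\zeta E\|_{X\to Y}\leq C\theta\|G_\zeta\|_{X\to Y}+C_J\epsilon^{1/4}.
\]
For small $\theta$ and $\sigma$, this first gives $\|G_\zeta\|_{X\to Y}\leq C$ and then the stated estimate. Finally, (\ref{eq:stable}) follows from (\ref{eq:C1}).
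\end{proof}

\section{Spectral Convergence}\label{sec:spectral}

In this section, we deduce the convergence theorems from Propositions \ref{prop:barrier} and \ref{prop:resolvent}. We begin with the Dirichlet problem, since it supplies the rate in Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:PDE}.}\label{sec:pPDE}
The solution exists and is unique because $I-A$ is invertible. The error $e_i=v_i-u(x_i)$ satisfies
\[
\big((I-A)e\big)_i=\sum_{j\notin\I}W_{ij}e_j-\Big[h\Delta u(x_i)+\big((I-W)u\big)_i\Big],\qquad i\in\I.
\]
The first term is supported in $\{t_i\leq R+2\}$ and bounded by $C\max_{j\notin\I}|e_j|$. At shallow indices, the bracket is $O(\epsilon\|u\|_{C^3})$. By (\ref{eq:layer}), these two sources contribute at most $C\max_{j\notin\I}|e_j|+C\epsilon\|u\|_{C^3}$ to the error. At deep indices, the bracket is $O(h(\epsilon+\eta_i)\|u\|_{C^3})$ by (\ref{eq:consistent}). The vector $(\epsilon+\eta_i)_{i\in\I}$ has $\|\cdot\|_*$ norm $O(\delta)$, so (\ref{eq:stable}), with a fixed small $\theta$, bounds the remaining contribution by $C\delta\|u\|_{C^3}$. \qed

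\subsection{Proof of Theorem \ref{thm:main}.}\label{sec:pmain}
Statement (1) follows from the convergence of $\sum_m|A|^m$. In the rest of the proof, $\mathbb{C}^{\I}$ carries the maximum norm, and we note that $\|f\|_*\leq2\|f\|_\infty$.

\textbf{Step 1. Bounded real part implies bounded modulus.} Set $\Lambda=\lambda_{j_0}+1$, and suppose that $Lf=\lambda f$ with $f\neq0$ and $\Re\lambda\leq\Lambda$. Since $|1-h\lambda|<1$, we have $h|\lambda|^2<2\Lambda$. Thus $\zeta=\Lambda-\lambda$ satisfies $\Re\zeta\geq0$ and $|\zeta|\leq\epsilon^{-3/2}$ for small $\epsilon$. The identity $f=\Lambda G_\zeta f$ and (\ref{eq:stable}) give
\[
1\leq C\Lambda\big(\theta+(1+|\zeta|)^{-1/2}\big).
\]
Taking $\theta$ small, we conclude that $|\lambda|<\Lambda'$ for a constant $\Lambda'>\Lambda$. We may assume that $\Lambda'$ is not a Dirichlet eigenvalue.

\textbf{Step 2. Counting eigenvalues.} Around each distinct value $1/\lambda_l$ with $\lambda_l<\Lambda'$, choose a small open disc, so that the closures are disjoint and contained in $\{|z|>1/\Lambda'\}$. Let $\Omega$ be the set $\{|z|\geq1/\Lambda'\}$ with these discs removed. The operator $\G$ is compact on $L^{2d}(M)$, where it has the same eigenvalues and algebraic multiplicities as on $L^2(M)$. Its resolvent is bounded on $\Omega$.

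Set $Q=S\G:L^{2d}(M)\to\mathbb{C}^{\I}$. Both $Q$ and $E:\mathbb{C}^{\I}\to L^{2d}(M)$ are bounded independently of $\theta$. Because $\G$ maps $L^{2d}$ into $C^1$, Lemma \ref{lem:smooth} gives $\|EQ-\G\|\leq C_J\sigma^{1/(2d)}$. For small $\sigma$, the resolvent of $EQ$ is therefore bounded on $\Omega$ independently of $\theta$, and its Riesz projection for each disc has the same rank as that of $\G$. The products $EQ$ and $QE$ have the same nonzero eigenvalues and algebraic multiplicities, and
\[
(z-QE)^{-1}=z^{-1}\big(I+Q(z-EQ)^{-1}E\big).
\]
Hence both conclusions also hold for $QE$. By Proposition \ref{prop:resolvent}, $\|G-QE\|\leq C\theta$. For small $\theta$, a Neumann series bounds the resolvent on $\Omega$ along the whole segment from $QE$ to $G$, and the ranks of the Riesz projections are constant along it. Thus $G$ has a uniformly bounded resolvent on $\Omega$, and each disc contains as many eigenvalues of $G$ as of $\G$.

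\textbf{Step 3. The rate.} Let $\lambda<\Lambda'$ be a Dirichlet eigenvalue, and let $\Pi$ be the Riesz projection of $G$ for the disc around $1/\lambda$. By Step 2, $\|\Pi\|\leq C$. An eigenfunction $\phi$ for $\lambda$ is $O(\epsilon\|\phi\|_{L^\infty})$ at the deleted points. Theorem \ref{thm:PDE} with zero boundary values therefore gives
\begin{equation}\label{eq:quasi}
\|(G-\lambda^{-1})S\phi\|_\infty\leq C\delta\|\phi\|_{L^\infty}.
\end{equation}
Integrating the identity
\[
(z-G)^{-1}S\phi=\frac{S\phi+(z-G)^{-1}(G-\lambda^{-1})S\phi}{z-\lambda^{-1}}
\]
around the disc, we obtain $\|\Pi S\phi-S\phi\|_\infty\leq C\delta\|\phi\|_{L^\infty}$. For small $\sigma$, we have $\|S\phi\|_\infty\geq\frac12\|\phi\|_{L^\infty}$. The map $\phi\mapsto f^\phi=\Pi S\phi$ is then bounded below, and by Step 2 it is onto the range of $\Pi$. Since $\Pi$ commutes with $G$, (\ref{eq:quasi}) shows that $G-\lambda^{-1}$ has norm $O(\delta)$ on this range. Every eigenvalue of $G$ in the disc is thus within $C\delta$ of $1/\lambda$.

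The eigenvalues of $L$ with modulus less than $\Lambda'$ consequently form clusters of radius $O(\delta)$ around the Dirichlet eigenvalues, with the correct multiplicities. By Step 1, all other eigenvalues have real part greater than $\Lambda$. This proves (2) and (3). \qed

\subsection{Proof of Theorem \ref{thm:sing}.}\label{sec:psing}
Let $\langle\cdot,\cdot\rangle_P$ be the inner product of $L^2(M,P\,dv_g)$, and let $\langle\cdot,\cdot\rangle$ be the one associated with $\|\cdot\|_2$. The singular value decomposition of $\G$ in the first inner product is
\[
\G=\sum_{l\geq1}\mu_l^{-1/2}\langle\cdot,v_l\rangle_P\,u_l,
\]
where $\{u_l\}$ and $\{v_l\}$ are real orthonormal bases and the $u_l$ are the eigenfunctions of (\ref{eq:form}). We have $u_l=\mu_l^{1/2}\G v_l$ and $Pv_l=\mu_l^{1/2}\G(Pu_l)$. Repeated use of (\ref{eq:elliptic}) shows that $u_l$ and $Pv_l$ are in $C^1(M)$, so $v_l$ is Lipschitz. By Definition \ref{def:reg}, the Gram matrices of $\{Su_l\}_{l\leq N}$ and $\{Sv_l\}_{l\leq N}$ tend to the identity for each $N$.

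Let $\G^{(N)}$ be the sum of the first $N$ terms, and set
\[
G^{(N)}=\sum_{l\leq N}\mu_l^{-1/2}\langle\cdot,Sv_l\rangle\,Su_l.
\]
Comparing $v(x_i)$ with the mean of $v$ over $M\cap B(x_i,\epsilon)$ gives $\|Sv\|_2\leq C\|v\|_{L^2}+C\epsilon\|\Mx\nabla v\|_2$ for $v\in C^1(M)$. We apply this to $v=(\G-\G^{(N)})Ef$ and use (\ref{eq:Mu}) to find
\[
\|S(\G-\G^{(N)})E\|_{2\to2}\leq C\mu_{N+1}^{-1/2}+C_N\epsilon.
\]
By Lemma \ref{lem:smooth}, $\|S\G^{(N)}E-G^{(N)}\|_{2\to2}\to0$ for fixed $\theta$ and $N$. Since $\theta$ is arbitrary in Proposition \ref{prop:resolvent}, it follows that $\limsup\|G-G^{(N)}\|_{2\to2}\leq C\mu_{N+1}^{-1/2}$. As $(L^TL)^{-1}=GG^T$, we conclude that
\[
\limsup_{\sigma\to0}\Big\|(L^TL)^{-1}-\sum_{l\leq N}\mu_l^{-1}\langle\cdot,Su_l\rangle\,Su_l\Big\|_{2\to2}\leq C\mu_{N+1}^{-1/2}.
\]
Both matrices are symmetric, and orthonormalizing the vectors $Su_l$ changes the second by $o(1)$. Letting $N\to\infty$, the min-max principle gives the convergence of the eigenvalues. The vector $f$ in the statement is then an approximate eigenvector of the second matrix for the value $\mu_j^{-1}$, with residual at most $C\mu_{N+1}^{-1/2}+o(1)$. The gap between $\mu_j^{-1}$ and the other distinct values $\mu_l^{-1}$ does not depend on $N$, and so the distance from $f$ to the span of $\{Su_l:\mu_l=\mu_j\}$ tends to zero. \qed

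\section{Proof of Theorem \ref{thm:shift}}\label{sec:pshift}

In this section, we use the profile $\omega$ to construct an approximate eigenvector with error $o(\epsilon)$. Let $\ell$ and $\alpha$ be as in Proposition \ref{prop:profile}. For small $\sigma$, (\ref{eq:depth}) makes $\I$ a clipping with $R=\tau+1$.

We first sharpen (\ref{eq:consistent}). When $d_1=d$ there are no normal components in the proof of Proposition \ref{prop:weights}, so $T=O(\eta_i)$ for deep $i$. Thus (\ref{eq:moments}) holds with $\eta_i$ in place of $\epsilon+\eta_i$. The third moments of a deep row are $O(\sigma)$ by Lemma \ref{lem:count}. For $u$ in a bounded subset of $C^4(M)$, we obtain
\begin{equation}\label{eq:refined}
\big((I-W)u\big)_i=\begin{cases}-h\Delta u(x_i)+O\big(h(\eta_i+\epsilon\sigma)\big),&i\textrm{ deep},\\ O(\epsilon^2),&i\textrm{ shallow},\end{cases}
\end{equation}
where the second case uses the first moment bound in (\ref{eq:Wij}).

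Write $\lambda=\lambda_j$ and take $\phi$ real. Let $\phi_\nu$ be a smooth extension to $M$ of the inward normal derivative of $\phi$, and set $\dot\lambda=\ell\int_{\p M}\phi_\nu^2$. By Green's formula and the Fredholm alternative, there is a smooth solution of
\[
(-\Delta-\lambda)\dot\phi=\dot\lambda\phi\quad\textrm{in }M,\qquad\dot\phi=-\ell\phi_\nu\quad\textrm{on }\p M.
\]
The function $u=\phi+\epsilon\dot\phi$ satisfies $-\Delta u=(\lambda+\epsilon\dot\lambda)u+O(\epsilon^2)$. For bounded $t_i$, it also satisfies $u(x_i)=\epsilon\phi_\nu(x_i)(t_i-\ell)+O(\epsilon^2)$. Set $\varpi=\omega-\ell$ and define
\[
\widehat{U}_i=u(x_i)-\epsilon\phi_\nu(x_i)\varpi(t_i)\quad\textrm{for all }i,\qquad U_i=u(x_i)-\epsilon\phi_\nu(x_i)\overline{W}\varpi(t_i)\quad\textrm{for }i\in\I.
\]
Extend $U$ by zero outside $\I$. Then $U_i=\widehat{U}_i$ for $t_i\geq\tau+o(1)$. For $t_i<\tau-o(1)$, we have $U_i=0$ and $\widehat{U}_i=O(\epsilon^2)$, because $\omega(t)=t$ there. In the band between these regions, both vectors are $O(\epsilon)$, and by Lemma \ref{lem:count} the band contains $o(k)$ points of any neighborhood. Therefore, uniformly in $i\in\I$,
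\begin{equation}\label{eq:AU}
(AU)_i=(W\widehat{U})_i+o(\epsilon)e^{-\alpha t_i}.
\end{equation}
We also have
\begin{equation}\label{eq:Wprofile}
\sum_lW_{il}\,\phi_\nu(x_l)\varpi(t_l)=\phi_\nu(x_i)\overline{W}\varpi(t_i)+o(1)e^{-\alpha t_i}.
\end{equation}
To see this, fix $K$. For $t_i\geq K$, the sum and the first term on the right are both $O(e^{-\alpha K}e^{-\alpha t_i})$. For $t_i\leq K$, their difference is $o(1)$ by (\ref{eq:Wij}) and Lemma \ref{lem:count}, since $\varpi$ is a uniform limit of Lipschitz functions on each side of $\tau$. Letting $K\to\infty$ proves (\ref{eq:Wprofile}).

By (\ref{eq:AU}) and (\ref{eq:Wprofile}), the profile terms cancel in $(I-A)U$, which leaves $(I-W)u+o(\epsilon)e^{-\alpha b/\epsilon}$. With (\ref{eq:refined}), this becomes
\[
\big((I-A)U\big)_i=h(\lambda+\epsilon\dot\lambda)U_i+O\big(h(\eta_i+\epsilon\sigma)\big)+o(\epsilon)e^{-\alpha t_i}.
\]
The vector $(\eta_i+\epsilon\sigma)_{i\in\I}$ has $\|\cdot\|_*$ norm at most $\eta+C\epsilon\sigma=o(\epsilon)$. Applying $h^{-1}G$, and using (\ref{eq:stable}) and (\ref{eq:H}) for the two error terms, we find
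\[
\big\|U-(\lambda+\epsilon\dot\lambda)GU\big\|_\infty=o(\epsilon).
\]
Finally, we apply the Riesz projection $\Pi$ of Section \ref{sec:pmain}. It has rank one, and $G$ acts on its range as $1/\lambda_j(L)$. Since $\Pi U=S\phi+O(\delta)$ is bounded away from zero in norm, $1-(\lambda+\epsilon\dot\lambda)/\lambda_j(L)=o(\epsilon)$. This proves Theorem \ref{thm:shift}. \qed

\begin{rem}\label{rem:Lyons}
On the unit interval, $t^*=2-\sqrt3$. Under its hypotheses, Theorem \ref{thm:shift} with $\tau=t^*$ gives
\[
\lambda_j(L)=j^2\pi^2(1+4\ell\epsilon)+o(\epsilon)\qquad\textrm{with}\quad0<\ell<2-\sqrt3.
\]
The Frobenius series for the Dirichlet solution of $D_\epsilon$ in \cite[Sec.~3]{Ly} gives $u(\epsilon)/u'(\epsilon)=(1-t^*)\epsilon+O(\epsilon^2)$. Matching with a sine in the interior, the Dirichlet eigenvalues of $6D_\epsilon$ on $M_+$ are $j^2\pi^2(1+4t^*\epsilon)+O(\epsilon^2)$. The differential operator thus predicts the limit of the clipped matrix correctly, but overestimates the first correction.
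\end{rem}

\appendix
\section{Random Samples}\label{sec:random}

In this section, we verify the deterministic hypotheses for independent samples with density $P$.

\begin{proof}[Proof of Corollary \ref{cor:random}]
Let $\epsilon\leq\sigma<1$, and partition $M$ into the Voronoi cells of a maximal $\sigma\epsilon/2$-separated subset. Each cell has diameter at most $\sigma\epsilon$ and probability at least $c(\sigma\epsilon)^d$. By Chernoff's inequality, the data fail to be $\sigma$-regular with probability at most
\begin{equation}\label{eq:Chernoff}
C(\sigma\epsilon)^{-d}\exp\big(-c\sigma^{d+2}k\big).
\end{equation}
This is at most $n^{-2}$ when $k\geq C\sigma^{-d-2}\log n$. We take $\sigma=\epsilon_0=\sigma_0$.

Next, condition on $x_i$ and suppose that $i$ is deep. Each entry of the two sums in (\ref{eq:eta}) is a sum of $n-1$ independent, bounded variables, each nonzero with probability $O(\epsilon^d)$. The functions $z$ and $zz^T-I_d/(d+2)$ integrate to zero over the unit ball, so by (\ref{eq:geom}) each variable has mean $O(\epsilon^{d+1})$. By Rosenthal's inequality, the centered sum has a moment of order $2d$ at most $C(k^d+k)$. Hence
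\begin{equation}\label{eq:Eeta}
\mathbb{E}\,\eta^{2d}\leq C\big(\epsilon+k^{-1/2}\big)^{2d}.
\end{equation}
Markov's inequality gives the bound on $\delta$ outside an event of probability at most $s^{-2d}\leq s^{-2}$. Neither event depends on $\I$, and the corollary follows from Theorem \ref{thm:main}.
\end{proof}

If $\epsilon\to0$ and $n\epsilon^d/\log n\to\infty$, then (\ref{eq:Chernoff}) allows $\sigma\to0$, and Theorem \ref{thm:sing} holds almost surely by the Borel--Cantelli lemma. For a Euclidean domain with constant density, the variables in the proof have mean zero, so the term $\epsilon$ can be dropped from (\ref{eq:Eeta}). If $\epsilon\to0$ and $n\epsilon^{d+2}\to\infty$, then $k/\log n\to\infty$ and $\eta/\epsilon\to0$ in probability. In that case, the expansion of Theorem \ref{thm:shift} holds in probability for clippings satisfying (\ref{eq:depth}).

\end{document}
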